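# Stable failure of the Newton method for the generalized Bloch equation: the Hermitian case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Bloch equation is the algebraic Riccati equation for the $k$-dimensional invariant subspaces of an $m\times m$ matrix $H$. Homeier observed that the Newton method can behave erratically on this equation while his cubically convergent modification does not. We prove that the undamped Newton method can fail permanently, and that the failure is stable under perturbations. A Hermitian $H$ for which the Newton iteration has an attracting cycle exists if and only if $2\leqslant k\leqslant m-2$. In these cases $H$ can be chosen real symmetric, and an open set of complex starting values never leads to a solution. For $k\geqslant6$ and $m-k\geqslant6$, there is an open set of complex Hermitian matrices for which the Newton method tends to such a cycle from the standard starting value zero, whereas the modified method converges cubically from the same starting value. The case of a real symmetric matrix with a real starting value is not settled.

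*MSC:* 65H10; 65F15; 15A24

*Keywords:* Newton method; Generalized Bloch equation; Algebraic Riccati equation; Invariant subspace; Attracting cycle; General convergence

The computation of an invariant subspace leads to a system of quadratic equations. In quantum chemistry it is known as the generalized Bloch equation [13], and in numerical linear algebra and control theory as an algebraic Riccati equation. The Newton method is a standard tool for it (see, e.g., [4,6,10] and, for related iterations, [1]). Its local convergence is well understood, and it converges monotonically under sign conditions on the coefficients and the starting value [6,10]. Much less is known about its global behavior without such conditions.

Homeier [8] compared the Newton method with a modification of order three on two Hermitian Bloch equations, starting from zero. The Newton residuals jumped repeatedly, and those of the modified method did not. He asked for a better understanding of such behavior far from the solution. We show that the Newton method need not recover at all, and we determine the dimensions in which it can be trapped by an attracting cycle. We then construct an open set of Hermitian problems on which, from the starting value zero, the modified method succeeds and the Newton method fails. Finally, we discuss the limits of these results.

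We write
$$
H=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad F(X)=C+DX-XA-XBX, \tag{1}
$$
where $A$ is $k\times k$ and $X$ is a complex $(m-k)\times k$ matrix. The Bloch equation $F(X)=0$ says that the columns of $\binom1X$ span an invariant subspace of $H$. Scalars stand for multiples of the unit matrix. The Jacobian is $J(X)E=(D-XB)E-E(A+BX)$, and a solution is called simple if the Jacobian is invertible there. The Newton method and the modified method [7,8] have the iteration functions
$$
\Phi(X)=X-J(X)^{-1}F(X),\qquad \Psi(X)=X-J\big(\tfrac12(X+\Phi(X))\big)^{-1}F(X).
$$
Both are invariant under affine changes of the unknowns and linear changes of the equations. Since $F$ is quadratic, we have, with $Y=\Phi(X)-X$,
$$
\Phi'(X)E=J(X)^{-1}(YBE+EBY), \tag{2}
$$
$$
\Psi(X)=\Phi(X)-2\big[J(X)+J(\Phi(X))\big]^{-1}F(\Phi(X)). \tag{3}
$$
Eq. (3) holds for every quadratic system.

An *attracting cycle* is a periodic orbit of $\Phi$, other than a fixed point, on which $J$ is invertible and for which the derivative of the return map has spectral radius less than one. It contains no solution, and it attracts an open set of starting values.

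For one unknown, $\Psi$ is Halley's iteration and the global behavior is classical [3,16]:

**Theorem 1.** *Let a scalar quadratic have distinct roots $x_1,x_2$. In the variable $r=(x-x_1)/(x-x_2)$, the maps $\Phi$ and $\Psi$ are $r\mapsto r^2$ and $r\mapsto r^3$. Thus, both methods converge from every complex starting value off one straight line.*

Attracting cycles are known for the Newton method on polynomials of higher degree (see [11]) and for the Weierstrass method [15]. Pairs of quadratic equations are studied in [9]. The Bloch equations form a very special family, however, and for Hermitian $H$ one might expect good behavior. For instance, Rayleigh quotient iteration converges from almost every start for symmetric matrices [14], although it can fail on open sets for real nonsymmetric ones [2]. We know of no earlier attracting cycle for a Hermitian Bloch equation.

We repeatedly use the following standard consequence of the implicit function theorem, which we call *persistence*. If a well-defined orbit tends to an attracting cycle or to a simple solution, the same holds for all nearby quadratic systems and starting values. Our first application concerns the addition of distant energy levels.

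**Lemma 1.** *Let $H$ be Hermitian, and let $\Phi$ have an attracting cycle. Let $\tilde A,\tilde D$ be Hermitian matrices of the sizes of $A,D$, and let $k'\geqslant\operatorname{rank}(\tilde D-D)$ and $l'\geqslant\operatorname{rank}(\tilde A-A)$.*

(a) *There is a Hermitian $H^+$ with diagonal blocks of sizes $k+k'$ and $m-k+l'$ whose Newton iteration has an attracting cycle. It is real if the data are real.*

(b) *Put $\tilde JE=\tilde DE-E\tilde A$. Assume that the inverses in*
$$
Y=-\tilde J^{-1}C,\qquad \hat Y=Y-2[\tilde J+J(Y)]^{-1}F(Y)
$$
*exist, that the $\Phi$-orbit of $Y$ tends to the cycle, and that the $\Psi$-orbit of $\hat Y$ tends to a simple solution. Then $H^+$ can be chosen so that, from zero, the Newton method tends to an attracting cycle and the modified method tends to a simple solution.*

**Proof.** Write $\tilde A-A=V^*\Sigma^{-1}V$ and $\tilde D-D=W\Theta^{-1}W^*$, where $\Sigma=\operatorname{diag}(\pm1)$ has size $l'$ and $\Theta=\operatorname{diag}(\pm2)$ has size $k'$. For $R>0$ put $A^+=\operatorname{diag}(\tilde A,R\Theta)$, $D^+=\operatorname{diag}(\tilde D,R\Sigma)$, and
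$$
C^+=(B^+)^*=\begin{pmatrix}C&\sqrt R\,W\\ \sqrt R\,V&0\end{pmatrix},\qquad 
X^+=\begin{pmatrix}X&X_2/\sqrt R\\ X_1/\sqrt R&X_3/R\end{pmatrix}.
$$
Divide the off-diagonal blocks of the Bloch equation by $\sqrt R$. As $R\to\infty$, the system tends to
$$
C+(\tilde D-X_2W^*)X-X(\tilde A+V^*X_1)-XBX=0,
$$
$$
V+\Sigma X_1=0,\qquad W-X_2\Theta=0,\qquad \Sigma X_3-X_3\Theta=0 .
$$
Both methods solve the three nonsingular linear equations in one step. After that, the first equation is $F(X)=0$. Thus, the limit system has an attracting cycle. From zero, its first Newton iterate has $X=Y$, and by (3) its first modified iterate has $X=\hat Y$. Both assertions follow by persistence. □

We come to the main result.

**Theorem 2.** *Let $1\leqslant k<m$. A Hermitian $m\times m$ matrix for which the Newton iteration for (1) has an attracting cycle exists if and only if $2\leqslant k\leqslant m-2$. In these cases the matrix can be chosen real symmetric. For it and for all nearby matrices, the Newton method fails on a nonempty open set of complex starting values.*

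The cycle is obtained by perturbing a pair of angle-doubling maps. A weak coupling introduces a pole, and near the pole the derivative can be changed greatly while the orbit hardly moves. Singular perturbations of this kind are familiar in one complex variable [12]. Two passages near the pole remove the two expanding multipliers, and one step with a traceless Newton correction removes the other two multipliers.

**Proof.** *Necessity.* Transposition of $F$ reduces $k=m-1$ to $k=1$. Let $w_i$ be the coordinates of $\binom1X$ in an eigenbasis of $H$, let $\omega_i$ be the eigenvalues, and put $\lambda=A+BX$. With primes denoting the next iterate, the Newton equation is
$$
(\omega_i-\lambda)w_i'=(\lambda'-\lambda)w_i .
$$
On a cycle $\lambda'\ne\lambda$, since otherwise the next iterate is a solution. Hence the set of $i$ with $w_i\neq0$ is constant along the cycle, and $\omega_i\ne\lambda$ for these $i$. We restrict $\Phi$ to the invariant affine subspace on which the other coordinates vanish.

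In the local coordinates $\theta_i=\log w_i$, taken modulo $(1,\dots,1)$, the map is $\theta_i'=\theta_i-\log(\omega_i-\lambda)$. Here $\lambda=\sum c_iw_i\omega_i/\sum c_iw_i$, and $c_i$ is the first component of the $i$th eigenvector. The derivative fixes $(1,\dots,1)$ and has determinant
$$
1+\sum_i\frac{\partial\lambda/\partial\theta_i}{\omega_i-\lambda}=2 .
$$
So the cycle is not attracting. (A similar constant determinant occurs for steepest descent in [5].)

*Sufficiency.* By Lemma 1(a), with $\tilde A=A$ and $\tilde D=D$, it suffices to treat $k=2$, $m=4$.

*Step 1: A real system.* Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, of which $\sigma_1$ and $\sigma_3$ are real. For small real $p>0,\gamma,\eta$ put
$$
A=D=-p(\gamma\sigma_1+\eta\sigma_3),\qquad B=1,\qquad C=3(1+p^2)-6p\sigma_1 . \tag{4}
$$
Then $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}C&A\\A&1\end{pmatrix}$. The second factor is positive definite, so it equals $L^TL$ with $L$ real and lower triangular. The matrix $LHL^{-1}$ is real symmetric. A block lower triangular similarity changes $X$ affinely and $F$ linearly. Hence it is enough to find an attracting cycle for (4).

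For $X=\mathrm i(s+x_1\sigma_1+x_2\sigma_2+x_3\sigma_3)$, the Bloch equation becomes
$$
(s+p\Omega)x=3pe_1,\quad s^2+x\cdot x=-3(1+p^2),\qquad
\Omega=\begin{pmatrix}0&-\eta&0\\ \eta&0&-\gamma\\0&\gamma&0\end{pmatrix}. \tag{5}
$$
We construct a real periodic orbit of the Newton iteration for (5) whose return map has nilpotent derivative. It then also attracts complex starting values. It is not a fixed point, since (5) has no real solution.

*Step 2: Coordinates.* Write $x=\tau v$, where $v=(\sqrt{1-|\psi|^2},\psi)$, the vector $\psi\in\mathbb R^2$ is small, and $\tau$ has either sign. Put $\lambda=s/p$ and define angles by
$$
s=\sqrt3\,\frac{\sin\beta-p\sin\alpha}{\cos\beta-\cos\alpha},\qquad
\tau=\sqrt3\,\frac{\sin\alpha-p\sin\beta}{\cos\beta-\cos\alpha}. \tag{6}
$$
Equivalently, $s\pm\tau=\pm\sqrt3(1\mp p)\cot\frac{\alpha\mp\beta}2$. The pair $(\alpha,\beta)$ is taken modulo $(\pi,\pm\pi)$. Our coordinates are $\psi$ and
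$$
\zeta=\tfrac2{\sqrt3}(\alpha,\beta/p).
$$

Write the next iterate as $x'=uv+z$ with $z\perp v$, and let $\Pi=1-vv^T$. The Newton equations are
$$
\begin{aligned}
su+(s'-s)\tau&=3p+p\varepsilon,\qquad \varepsilon=3(v_1-1)+(\Omega v)\cdot z,\\
2ss'-s^2+2\tau u-\tau^2&=-3(1+p^2),\\
(\lambda+\Pi\Omega)z&=3\Pi e_1-u\,\Omega v .
\end{aligned} \tag{7}
$$
For $\varepsilon=0$, the first two lines are the Newton steps for $(s\pm\tau)^2=-3(1\mp p)^2$, which double both angles. Let $\lambda^\circ,\tau^\circ$ be the values at $(2\alpha,2\beta)$. Then
$$
\lambda'=\lambda^\circ+\frac{\varepsilon\tau}{\tau^2-s^2},\quad
u=\tau^\circ-\frac{p\varepsilon s}{\tau^2-s^2},\quad
\tau'=u\sqrt{1+|z|^2/u^2},\quad v'=\frac{uv+z}{\tau'} . \tag{8}
$$

*Step 3: A reference orbit.* Let $N$ be a large integer, $h=2^{-N}$, and $n=4N$. We use parameters $a>0,b,c$, defined by
$$
\eta=(ah^3)^{1/2},\qquad \gamma=bh,\qquad p=\tfrac{2\pi}{\sqrt3}\,2^{-n}(1+ch). \tag{9}
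$$
The orbit has five segments, traversed in the cyclic order of Table 1. On each segment put
$$
\alpha_j=2^j(\theta+2\pi m_0h+2^{-n}\varphi),\qquad \beta_j=2^{j-n}\pi,\qquad j_0\leqslant j<n .
$$
The integers $m_1,m_2$ will be fixed independently of $N$.

Table 1. The five segments

| Segment | $Z_a$ | $R_2$ | $Z_b$ | $Z_c$ | $R_1$ |
|---|---|---|---|---|---|
| $j_0$ | 1 | 0 | 1 | 1 | 0 |
| $\theta$ | $2\pi/3$ | $\pi/3$ | $2\pi/3$ | $2\pi/3$ | $2\pi/3$ |
| $m_0$ | 0 | $m_2$ | 0 | 0 | $m_1$ |
| $\varphi$ | $2\pi/3$ | $\pi$ | $-\pi/3$ | $\pi$ | $-\pi/3$ |

Number these $5n-3$ points cyclically as $P_l$. Modulo $(\pi,\pm\pi)$ we have $P_{l+1}=2P_l+\Delta_l$, where $\Delta_l=0$ within a segment and $\Delta_l=(\mathrm O(h),\mathrm O(2^{-n}))$ at a junction. Thus,
$$
P_l+\sum_{r\geqslant0}2^{-r-1}\Delta_{l+r}
$$
is an exact periodic orbit of angle doubling. Call its coordinates $\bar\zeta_l$. For fixed $j$, the correction changes $\zeta$ by $\mathrm O(h^4)$.

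Along this orbit, $\sin\alpha$ and $\cos\beta-\cos\alpha$ stay away from zero, uniformly for large $N$. To see this, consider three ranges of $j$.

- For $j\leqslant n/2$ we have $\beta=\mathrm o(1)$, and $\alpha$ is within $\mathrm o(1)$ of $\pi/3$ or of the set $\{\pm2\pi/3+2\pi m_02^{-r}:r=0,1,\dots\}$, modulo $2\pi$. The closure of this set misses $\pi\mathbb Z$.
- For $n/2<j\leqslant n-2$, up to $\mathrm o(1)$, we have $0\leqslant\beta\leqslant\pi/4$ and $\alpha$ is within $\pi/4$ of $\pm2\pi/3$.
- For $j=n-1$, $\beta$ tends to $\pi/2$ and $\alpha$ tends to $-\pi/3$, $-5\pi/6$ or $-\pi/6$.

Consequently $s,\tau$ are bounded and $\tau$ stays away from zero. So does $\tau^2-s^2$, because $2(\sin^2\alpha-\sin^2\beta)=\cos2\beta-\cos2\alpha$. For $j\geqslant1$, $|\lambda|$ is comparable to $2^j$. The only small values of $\lambda$ occur at the first points of $R_1$ and $R_2$.

For fixed $j\geqslant1$, the limits of $\tau$ and $\lambda$ as $N\to\infty$ are
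$$
\tau_j=\begin{cases}(-1)^{j+1}&\text{on }R_2,\\(-1)^j&\text{otherwise,}\end{cases}
\qquad \lambda_j=2^j-\tau_j .
$$
In this limit (6) becomes $\tau=\sqrt3\cot(\alpha/2)$ and $\lambda=(\frac32\zeta_2-\sqrt3\sin\alpha)/(1-\cos\alpha)$. At $\alpha=\pm2\pi/3$, differentiation gives
$$
\mathrm d\zeta=\big(-\mathrm d\tau,\ \mathrm d\lambda-\tfrac12(\lambda\tau-1)\,\mathrm d\tau\big). \tag{10}
$$
At the first point of $R_i$ we have $\lambda=0$ and $\mathrm d\lambda=\ell_i\,\mathrm d\zeta$, with the row vectors
$$
\ell_1=(\tfrac12,1),\qquad \ell_2=(-\tfrac32,3).
$$

*Step 4: Estimates for one step.* Let $\zeta$ be within $\mathrm O(h)$ of a reference point. Put $e=(1,0)^T$ and $E=\zeta'-2\zeta$, where the lattice translation is removed at a junction.

Suppose that $j\geqslant1$, $|\psi|\leqslant\delta$, and $\eta\leqslant\delta=\mathrm O(h^{1/2})$. Inserting $u$ from (8) in the last line of (7) gives an equation for $z$ with the operator $\lambda(1+\mathrm O(p^2))+\Pi\Omega$ on $v^\perp$. This operator is invertible, and hence so is the Jacobian. We obtain $z=\mathrm O(2^{-j}\delta)$, $\varepsilon=\mathrm O(\delta^2)$, and
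$$
\psi'=\psi-\lambda^{-1}(3\psi/\tau^\circ+\eta e)+\mathrm O(2^{-j}h\delta),\qquad E=\mathrm O(\delta^2). \tag{11}
$$
For the last estimate, (8) gives $\lambda'-\lambda^\circ=\mathrm O(\delta^2)$ and $\tau'-\tau^\circ=\mathrm O((4^{-j}+p)\delta^2)$. Further, $\partial\zeta/\partial\lambda=\mathrm O(1)$ and $\partial\zeta/\partial\tau=\mathrm O(2^j)$, since $\beta$ is analytic in $(s,\tau,p)$ and vanishes for $s=p=0$. Finally, $2^jp=\mathrm O(1)$.

Now suppose that $j=0$, that $|\lambda|$ is comparable to $h$, and that $\psi=\mathrm O(\eta)$. Let $I_\perp$ be the rotation of the plane by $\pi/2$. The operator is again invertible, since $\Pi\Omega$ is skew on $v^\perp$, and
$$
\psi'=-(\lambda+\gamma I_\perp)^{-1}(3\psi/\tau^\circ+\eta e)+\mathrm O(h^{3/2}). \tag{12}
$$

In both cases, for fixed $j$, we have $\varepsilon=-\frac32|\psi|^2+\mathrm o(h)$ and $\tau'-\tau^\circ=\frac12\tau^\circ|\psi'-\psi|^2+\mathrm o(h)$. By (10),
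$$
E=\Big(-\frac{\tau^\circ}2|\psi'-\psi|^2,\ -\frac{3|\psi|^2}{2\tau}-\frac{\lambda^\circ-\tau^\circ}4|\psi'-\psi|^2\Big)+\mathrm o(h). \tag{13}
$$

The formulas are analytic if $|\psi|^2$ is read as $\psi\cdot\psi$. Eq. (11) holds on complex balls of a fixed small radius in $\zeta$ and of radius $2\delta$ in $\psi$. Eqs. (12) and (13) hold on complex balls whose radius in $\zeta$ is a small multiple of $h$, and whose radius in $\psi$ is of order $\eta$ for $j=0$ and of order $h^{1/2}$ for $j\geqslant1$. We may therefore differentiate these estimates by Cauchy's inequalities.

*Step 5: The effect of a passage.* Consider trial sequences $\zeta_l=\bar\zeta_l+h\xi_l$ with $|\xi_l|\leqslant M$. Let $\xi^{(0)},\xi^{(1)},\xi^{(2)}$ be the values at the first points of $Z_a,R_1,R_2$. At the first point of $R_i$ we have $\lambda=ht_i+\mathrm o(h)$, where
$$
t_i=d_i+\ell_i\big(\xi^{(i)}-(0,c)^T\big),\qquad d_1=2\pi m_1/\sqrt3,\quad d_2=-2\sqrt3\,\pi m_2 .
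$$
We let $y=(\xi^{(0)},\xi^{(1)},\xi^{(2)},a,b,c)\in\mathbb R^9$ range over a compact set on which $a>0$ and $t_1t_2\ne0$. All limits below are uniform in these trial data.

At the point $j=2$ of $Z_a$, define $\psi$ by requiring $v$ to be parallel to $(\lambda+\Omega)^{-1}e_1$. Define the other $\psi_l$ successively by (7) and (8), using the trial values $\zeta_l$. This also defines $E_l$.

By (11), the limiting factor multiplying $\psi$ at step $j\geqslant1$ is
$$
\mu_j=\frac{2^j+2\tau_j}{2^j-\tau_j}.
$$
Except on $R_2$, we have $\mu_1=0$, and the actual factor is $\mathrm O(h)$. Suppose that $\psi=-\eta e/3+\mathrm o(\eta)$ at the point $j=2$ of a $Z$ segment, as is the case on $Z_a$. Then $\psi=-\chi_j\eta e+\mathrm o(\eta)$ for fixed $j$, where $\chi_{j+1}=\mu_j\chi_j+1/\lambda_j$. For odd $j\geqslant3$, induction gives $\chi_j=1$ and $\chi_{j+1}=(2^j-1)/(2^j+1)$. The steps beyond $j$ change $\psi$ by $\mathrm O(2^{-j}\eta)$ in total. So the segment is left with $\psi=-\eta e+\mathrm o(\eta)$.

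If $R_i$ is entered with this value, (12) gives at its point $j=1$
$$
|\psi_1|^2=hq_i+\mathrm o(h),\qquad q_i=\frac{r_i^2a}{t_i^2+b^2},\qquad r_1=4,\quad r_2=2. \tag{14}
$$
This applies first to $R_2$, on which $\psi=\mathrm O(h^{1/2})$. The first step of $Z_b$ reduces $\psi$ to $\mathrm O(h^{3/2})$. The first step of $Z_c$ then gives $\psi=-\eta e/3+\mathrm o(\eta)$, so (14) also applies to $R_1$. From the point $j=2$ of $R_1$ on, $\psi=\mathrm O(h^{3/2})$. In particular, $\psi=\mathrm O(h^{3/2})$ throughout $Z_a$ and $Z_c$. Also, $|E_l|\leqslant M_0h$ for all $l$ and large $N$, with $M_0$ independent of $M$.

On $R_i$ we have $\psi_j=\nu_j\psi_1+\mathrm o(h^{1/2})$ for fixed $j$, where $\nu_0=0$, $\nu_1=1$ and $\nu_{j+1}=\mu_j\nu_j$. By (13) and dominated convergence, if $l$ is the first point of $R_i$, then
$$
h^{-1}\sum_{r\geqslant0}2^{-r-1}E_{l+r}\longrightarrow q_i\kappa_i \tag{15}
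$$
for a constant column vector $\kappa_i$. Its first terms are listed in Table 2.

Table 2. Contributions to $\kappa_1$ and $\kappa_2$, computed from (13)

| Segment | $j$ | $\nu_j$ | $\nu_{j+1}$ | $\tau_{j+1}$ | $\lambda_{j+1}$ | Contribution |
|---|---|---|---|---|---|---|
| $R_1$ | 0 | 0 | 1 | $-1$ | 3 | $(1/4,\,-1/2)$ |
| $R_1$ | 1 | 1 | 0 | 1 | 3 | $(-1/8,\,1/4)$ |
| $R_2$ | 0 | 0 | 1 | 1 | 1 | $(-1/4,\,0)$ |
| $R_2$ | 1 | 1 | 4 | $-1$ | 5 | $(9/8,\,-15/4)$ |
| $R_2$ | 2 | 4 | $8/5$ | 1 | 7 | $(-9/25,\,48/25)$ |
| $R_2$ | 3 | $8/5$ | $16/7$ | $-1$ | 17 | $(18/1225,\,-456/1225)$ |

On $R_1$ the remaining terms vanish. On $R_2$ we have $\nu_{j+1}=2^{j+1}/\lambda_j$ for $j\geqslant1$. For $j\geqslant4$ this gives $\nu_j\leqslant16/7$ and $|\nu_{j+1}-\nu_j|\leqslant48/(7\lambda_j)$. The two components of the $j$th contribution are then bounded in modulus by $0.1\cdot2^{-j-1}$ and $10\cdot2^{-j-1}$. Hence
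$$
\kappa_1=(\tfrac18,-\tfrac14)^T,\qquad \kappa_2=(f_1,f_2)^T,\quad 0.52<f_1<0.54,\quad -2.9<f_2<-1.5. \tag{16}
$$

*Step 6: The derivative.* We take derivatives of the Newton map at the trial points in the coordinates $(\zeta,h^{1/2}\psi)$ and divide each by two. For $j\geqslant1$, (11) shows that the result has the block form
$$
\begin{pmatrix}1+\mathrm O(\delta^2)&\mathrm O(h^{-1/2}\delta)\\ \mathrm O(h^{1/2}\delta)&\frac12+\mathrm O(2^{-j})\end{pmatrix}. \tag{17}
$$
If the error terms in the first column are dropped, all products of consecutive factors within a segment are uniformly bounded. Restoring these terms changes such a product by $\mathrm O(nh^{1/2}\delta)$. Note that $nh\to0$.

The products over $Z_a$ and $Z_c$ therefore tend to $\operatorname{diag}(1,0)$, and their second block rows are $\mathrm O(nh^2)$. The product over $Z_b$ is bounded, and its upper left block tends to $1$.

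At $j=0$, the first block column of the derivative is $\mathrm O(1)$ and the second is $\mathrm O(h^{-1})$. So the product over $R_i$ has second block column $\mathrm O(h^{-1})$ and lower left block $\mathrm o(1)$. Up to $\mathrm o(1)$, its upper left block is
$$
1+\frac12\frac{\partial E_0}{\partial\zeta}+\sum_{j=1}^{n-1}2^{-j-1}\frac{\partial E_j}{\partial\psi_j}\frac{\partial\psi_j}{\partial\psi_{j-1}}\cdots\frac{\partial\psi_2}{\partial\psi_1}\frac{\partial\psi_1}{\partial\zeta}.
$$
The terms are $\mathrm O(2^{-j})$. By differentiating (11)–(13), we see that this block tends to
$$
T_i=1+g_i\kappa_i\ell_i,\qquad g_i=\frac{\partial q_i}{\partial t_i}=-\frac{2r_i^2a\,t_i}{(t_i^2+b^2)^2}.
$$
Thus, the product over $R_i$ and the segment preceding it tends to $\operatorname{diag}(T_i,0)$. The product $\mathcal M$ over all five segments satisfies
$$
\mathcal M\longrightarrow\operatorname{diag}(T_1T_2,0). \tag{18}
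$$

*Step 7: The closing equations.* We impose three sets of conditions:

(i) $\xi_l+h^{-1}\sum_{r\geqslant0}2^{-r-1}E_{l+r}=0$ for every $l$;

(ii) $(\lambda'-\lambda)/h=0$ in the first step of $Z_a$;

(iii) the first two elementary symmetric functions of the eigenvalues of $\mathcal M$ vanish.

By (i), each step takes $\zeta_l$ to $\zeta_{l+1}$. By (ii), the Newton equation in the first step of $Z_a$ reads $(s'+p\Omega)x'=3pe_1$. It therefore reproduces the value of $\psi$ with which we began, and the trial sequence is a periodic Newton orbit.

In that step the correction $Y$ is a traceless $2\times2$ matrix. For such $Y$, the map $E\mapsto YE+EY$ takes values in the span of $1$ and $Y$. By (2), $\mathcal M$ has rank at most two, and (iii) makes it nilpotent. It remains to solve (i)–(iii).

Take (i) at the three distinguished points, together with (ii) and (iii). By (15) and (18), these nine equations have the form $G(y)+\mathrm o(1)=0$. The limit system $G(y)=0$ is
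$$
\xi^{(0)}=0,\qquad \ell_0\xi^{(0)}-2c=0,\qquad \xi^{(i)}+q_i\kappa_i=0\quad(i=1,2),
$$
$$
\operatorname{tr}(T_1T_2)=0,\qquad \det(T_1T_2)=0 .
$$
Here $\ell_0$ is the limiting differential of $\lambda^\circ-\lambda$ at the first point of $Z_a$. Its second component is $1$, since $\lambda^\circ-\lambda=\zeta_2-2$ for $\alpha=4\pi/3$. The first line is equivalent to $\xi^{(0)}=0$, $c=0$, $\xi^{(i)}=-q_i\kappa_i$ and
$$
d_i=t_i+(\ell_i\kappa_i)q_i. \tag{19}
$$

We show that $G$ has a zero with invertible derivative for suitable integers $m_1,m_2$. By (16), $\ell_1\kappa_1=-3/16$ and $\ell_2\kappa_1=-15/16$. Choose $g_1=16/3$, so that $\det T_1=0$. Then
$$
\operatorname{tr}(T_1T_2)=1-(4f_1+2f_2)g_2 .
$$
Since $4f_1+2f_2<0$, we can choose $g_2=1/(4f_1+2f_2)$. Put $\rho_i=-g_i\ell_i\kappa_i/2$. Then $\rho_1=1/2$, and $\rho_2<-1$ because $19f_1+2f_2>0$. In particular $\det T_2=1-2\rho_2\ne0$. So $(g_1,g_2)$ is a simple zero of the trace and determinant equations.

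At $a=1$, $b=0$, these values of $g_i$ are attained for the real numbers $t_i=-(2r_i^2/g_i)^{1/3}$. Keeping $g_i$ fixed determines $t_i$ locally as a function of $(a,b^2)$. At this point, differentiation of (19) gives
$$
\mathrm d d_i=\frac{t_i}3\Big[(1+\rho_i)\,\mathrm da+(\rho_i-2)\,\frac{\mathrm d(b^2)}{t_i^2}\Big].
$$
The determinant of these two forms is
$$
\frac{t_1t_2}6\Big[\frac{\rho_2-2}{t_2^2}+\frac{1+\rho_2}{t_1^2}\Big]\neq0 .
$$
Hence there is a nonempty open set of $(d_1,d_2)$ for which $G$ has a zero with invertible derivative, $a,b>0$ and $t_1t_2\ne0$. The scaling $(t_i,a,b,d_i)\mapsto(\omega t_i,\omega^3a,\omega b,\omega d_i)$, $\omega>0$, preserves the equations. So this set contains an open cone, and thus a point $(2\pi m_1/\sqrt3,-2\sqrt3\pi m_2)$ with integers $m_1,m_2$. We fix these integers and the corresponding zero $y_*$.

Choose a closed ball about $y_*$ so small that $y\mapsto y-G'(y_*)^{-1}G(y)$ maps it into the concentric ball of half the radius. Take $M\geqslant M_0$, large enough for this ball. We update $y$ by the same formula, with $G$ replaced by the nine exact expressions. We replace each remaining $\xi_l$ by $-h^{-1}\sum_r2^{-r-1}E_{l+r}$. For large $N$, this is a continuous map of the compact convex set of trial data into itself. By Brouwer's theorem it has a fixed point, which solves (i)–(iii). The assertion about nearby matrices follows by persistence. □

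The starting values obtained so far are special. In applications, and in the experiments of [8], one starts from $X=0$. The next theorem shows that this does not protect the Newton method, and it separates the two methods.

**Theorem 3.** *Let $k\geqslant6$ and $m-k\geqslant6$. There is a nonempty open set of complex Hermitian $m\times m$ matrices for which, from the starting value $X=0$, both methods are well defined and*

(a) *the Newton method tends to an attracting cycle, so that its residuals are bounded away from zero;*

(b) *the modified Newton method converges cubically to a simple solution.*

**Proof.** It suffices to verify the assumptions of Lemma 1(b) for a Hermitian matrix with diagonal blocks of sizes $2$ and $4$. Openness then follows by persistence, and cubic convergence by [8, Theorem 2].

*Step 1: An auxiliary system.* Let $H_N$, $A_N$, $C_N$, $F_N$ and $L$ be the data constructed in the proof of Theorem 2. Let $X_N$ be the point $j=2$ of the segment $Z_a$ of the cycle. As $N\to\infty$, we have $F_N(X)\to3-X^2$ and $X_N\to X_*=\mathrm i\sigma_1$, where $X_*^2=-1$. For a pair of $2\times2$ matrices, consider
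$$
F_N(X)-XZ=0,\qquad Z=0 . \tag{20}
$$
A Newton step takes $(X,Z)$ to $(X+E,0)$, where $F_N(X+E)+E^2=EZ$. For a scalar $c$ near $1$ put
$$
\mathcal P=(X_N-c^{-1},\ cF_N(X_N)+c^{-1}).
$$
We choose $c\to1$ so that $\operatorname{tr}(A_N+X+Z)=8$ at $\mathcal P$. This is possible because $\operatorname{tr}F_N(X_N)\to8$. Then $\mathcal P\to(X_*-1,5)$. The $X$-block of the limiting Jacobian there has the eigenvalues $-3$ and $-3\pm2\mathrm i$. Thus, for large $N$, the Newton step is defined and $\Phi(\mathcal P)=(X_N,0)$ lies on an attracting cycle of (20).

The point $\hat{\mathcal P}=2\Phi(\mathcal P)-\mathcal P$ tends to $(X_*+1,-5)$. In the limit system its Newton image is $(X_*,0)$. By (3), its modified image has $Z=0$ and
$$
X=X_*-4\big(\tfrac32-2X_*\big)^{-1}=-\tfrac1{25}(24+7X_*).
$$
The two Jacobians involved are invertible, since the eigenvalues of their $X$-blocks have real parts $3$ and $3/2$. Both eigenvalues of the new $X$ lie in the open left half-plane. By Theorem 1, the same holds for all later iterates and midpoints, which are polynomials in $X_*$. So all later Jacobians are invertible, and the modified method converges to the simple solution $(-\sqrt3,0)$. We fix $N$ so large that the $\Psi$-orbit of $\hat{\mathcal P}$ for (20) also tends to a simple solution.

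*Step 2: Realization as a Bloch equation.* For real $\rho$ and an invertible $2\times2$ matrix $T$, put
$$
\hat H=\operatorname{diag}(LH_NL^{-1},\rho,\rho),\qquad P_0=(1,0)L^{-1},\qquad P=(P_0,T).
$$
The $6\times2$ matrices $U$ with $PU=1$ are
$$
U=\begin{pmatrix}U_0\\T^{-1}Z/\rho\end{pmatrix},\qquad U_0=L\begin{pmatrix}1-Z/\rho\\X\end{pmatrix}.
$$
With $K=P\hat HU=A_N(1-Z/\rho)+X+Z$, the equation $\hat HU=UK$ is equivalent to
$$
C_N(1-Z/\rho)+A_NX-XK=0,\qquad Z-ZK/\rho=0. \tag{21}
$$
This system does not depend on $T$, and it tends to (20) as $\rho\to\infty$.

We fix a large $\rho$ and change $\mathcal P$ by $\mathrm O(1/\rho)$ so that $\operatorname{tr}K=8$ there. By persistence, for (21) the $\Phi$-orbit of $\mathcal P$ tends to an attracting cycle, and the $\Psi$-orbit of $2\Phi(\mathcal P)-\mathcal P$ tends to a simple solution. From now on, $U$ and $K$ denote the values at $\mathcal P$, and $\Gamma=U_0^*U_0$. For $N$ and $\rho$ large enough, the eigenvalues of $K$ are close to $4\pm\mathrm i$, and $\|\Gamma^{1/2}K\Gamma^{-1/2}\|<\rho/2$.

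Let $S=PP^*$, and complete the columns of $P^*S^{-1/2}$ to an orthonormal basis. In this basis let $\hat H$ have the blocks $A,B,C,D$, and write $US^{1/2}=\binom1Y$. The Bloch equation for these blocks is affinely equivalent to (21), with $Y$ corresponding to $\mathcal P$. Moreover,
$$
1+Y^*Y=S^{1/2}U^*US^{1/2},\qquad A+BY=S^{-1/2}KS^{1/2}. \tag{22}
$$

*Step 3: Choice of $T$.* The real linear form $S_0\mapsto\operatorname{Im}\operatorname{tr}(S_0\Gamma K)$ on Hermitian matrices vanishes at $\Gamma^{-1}$. It is not identically zero, since $K$ has nonreal eigenvalues. Choose a positive definite $S_0$ in its kernel, close to $\Gamma^{-1}$ but not proportional to it.

For large $t$, we can arrange $S=t^2S_1$ for any Hermitian $S_1$ near $S_0$ by taking $T=(t^2S_1-P_0P_0^*)^{1/2}$. Then $U^*U\to\Gamma$ as $t\to\infty$. By the intermediate value theorem, we can choose $S_1\to S_0$ so that $\operatorname{Im}\operatorname{tr}(SU^*UK)=0$.

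By (22), the singular values $y_1,y_2$ of $Y$ and their difference are all comparable to $t$. We pass to singular bases, so that $Y_{jj}=y_j$ and all other entries vanish. The traces of $A+BY$ and $(1+Y^*Y)(A+BY)$ are real, so both numbers $(BY)_{jj}=\bar C_{jj}y_j$ are real. They are nonzero, since $A\to\rho$ and $\|A+BY\|<\rho/2$. Further, $B$ and $C$ are $\mathrm O(1/t)$, because the range of $P^*$ is within $\mathrm O(1/t)$ of an eigenspace of $\hat H$.

*Step 4: Choice of $\tilde A$ and $\tilde D$.* We solve $\tilde DY-Y\tilde A=-C$ in Hermitian matrices. The equations are
$$
(\tilde D_{jj}-\tilde A_{jj})y_j=-C_{jj},\qquad \tilde D_{ij}y_j=-C_{ij}\quad(i=3,4;\ j=1,2),
$$
$$
y_2\tilde D_{12}-y_1\tilde A_{12}=-C_{12},\qquad y_1\tilde D_{12}-y_2\tilde A_{12}=-\bar C_{21}.
$$
By Step 3, they have a solution of size $\mathrm O(t^{-2})$.

The real numbers $\tilde A_{11},\tilde A_{22},\tilde D_{33},\tilde D_{44}$ are free, and $\det\tilde J$ is a polynomial in them. If they are far apart, the eigenvalues of $\tilde A$ and $\tilde D$ approach the diagonal entries. The two spectra are then disjoint, because $C_{jj}\neq0$. So the polynomial is not zero, and we can make $\tilde J$ invertible while keeping $\tilde J=\mathrm O(t^{-2})$. Then $Y=-\tilde J^{-1}C$.

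The operator $J(Y)$ is bounded as $t\to\infty$. Its eigenvalues are nonzero and do not depend on $T$, since a change of $T$ is a similarity that commutes with $\hat H$. Hence $J(Y)^{-1}$ is bounded. As $F(Y)=\mathrm O(t)$,
$$
\hat Y=Y-2J(Y)^{-1}F(Y)+\mathrm O(1/t).
$$
The error changes $U_0$, and thus $(X,Z)$, by $\mathrm O(t^{-2})$. In the variables of (21), $\hat Y$ therefore tends to $2\Phi(\mathcal P)-\mathcal P$. For large $t$, its $\Psi$-orbit tends to a simple solution, and Lemma 1(b) applies. □

Near a simple solution, two Newton steps have order four and one modified step has order three. Theorem 3 shows that this comparison can be reversed completely far from the solution, for the equation and the starting value used in [8]. On an open set of Hermitian problems, finitely many modified steps give a smaller residual than any number of Newton steps. The theorem does not give a test for deciding which method is better on a given problem.

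The results are qualitative. The cycles have long periods, and the open sets may be very small, so we make no claim about how often failure occurs in practice. They do rule out a theorem of almost everywhere convergence for the undamped Newton method on complex Hermitian Bloch equations with $2\leqslant k\leqslant m-2$, even under a genericity assumption on $H$. The dimensions in Theorem 3 are not claimed to be minimal.

Two questions remain open. Our cycles are not real, and we do not know whether the Newton method can fail on an open set when a real symmetric matrix is combined with real starting values. We also do not know whether the modified method has attracting cycles for other Hermitian Bloch equations.
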